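# A short convergence proof for the nonlinear inexact Uzawa algorithms of Hu and Zou

Claude

*Autonomous unpublished manuscript*

**Summary.** Hu and Zou proved that their nonlinear inexact Uzawa–steepest descent algorithm for symmetric saddle-point problems converges, with an explicit rate, for every symmetric positive definite Schur complement preconditioner, provided the two inner solves have relative energy errors $\delta<1/3$ and $\delta_0<1/2$. We give a short, self-contained proof with the same hypotheses and rate, and with a smaller constant in the primal error bound. The proof combines a difference of squares with Ptolemy's inequality. It needs no auxiliary preconditioners, no singular value decomposition and no error propagation matrix. The same estimate yields their other convergence theorems under the original hypotheses.

*Mathematics Subject Classification:* 65F10

## 1 Introduction

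We are concerned with the iterative solution of the saddle-point system

$$
\begin{pmatrix}A&B\\ B^{\mathrm t}&0\end{pmatrix}\begin{pmatrix}x\\ y\end{pmatrix}=\begin{pmatrix}f\\ g\end{pmatrix}. \tag{1.1}
$$

Throughout, $A\in\mathbb R^{n\times n}$ is symmetric positive definite (SPD) and $B\in\mathbb R^{n\times m}$ has full column rank. Thus the Schur complement $C=B^{\mathrm t}A^{-1}B$ is SPD. We denote by $\hat C$ an SPD preconditioner for $C$. The Euclidean inner product and norm are $(\cdot,\cdot)$ and $\|\cdot\|$, and $\|v\|_G=(Gv,v)^{1/2}$ for SPD $G$. All methods considered here have the following form.

**Algorithm 1.1** *(nonlinear inexact Uzawa, general step).* Starting from $x_0,y_0$, compute for $i=0,1,\dots$

$$
\begin{aligned}
f_i&=f-Ax_i-By_i, & x_{i+1}&=x_i+\Psi(f_i),\\
g_i&=B^{\mathrm t}x_{i+1}-g, & y_{i+1}&=y_i+s_i .
\end{aligned}
$$

The methods differ in the choice of the step $s_i\in\mathbb R^m$. The inner solver $\Psi$ may be nonlinear, and is assumed to satisfy, for some $\delta\in[0,1)$ and all $i$,

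$$
\|\Psi(f_i)-A^{-1}f_i\|_A\le\delta\,\|A^{-1}f_i\|_A. \tag{1.2}
$$

Inexact Uzawa methods were analysed by Elman and Golub [6] and by Bramble, Pasciak and Vassilev [3]. For $s_i=\hat C^{-1}g_i$ with $(1-\gamma)\hat C\le C\le\hat C$, convergence was shown in [3] when $\delta<(1-\gamma)/(3-\gamma)$. Cheng [5] and Hu and Zou [7] independently relaxed this to $\delta<1/3$ (see the account in [7, Sect. 2]). Bacuta [1] obtained the threshold $1/3$ in Hilbert spaces from spectral properties of Schur complements. Chen and Wu [4] allow less accurate inner solvers if these are linear, symmetrized and suitably scaled.

We take the main theorem of [7] to be its Theorem 3.1, which removes the need to scale $\hat C$ by using a damped, inexact steepest descent step. Its proof in [7] has four stages:

1. The accuracy of the step is estimated with the Kantorovich inequality.
2. A lemma of Bank, Welfert and Yserentant [2, Lemma 9] represents the step by an SPD matrix depending on $i$.
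3. A singular value decomposition leads to a block error propagation matrix, whose norm is bounded through its eigenvalues.
4. The lemma of [2] is applied again, this time to $\Psi$, and a further propagation formula bounds the error in $x$.

The later analysis of related algorithms by Ito, Xiang and Zou [8] also uses the first three stages.

The aim of this paper is to replace stages 2–4 by one direct estimate on vectors. Four vectors attached to an iteration form a parallelogram, and Ptolemy's inequality then gives

$$
N_{i+1}^2\le t\,N_iN_{i+1}+\delta N_i^2. \tag{1.3}
$$

Here $t$ measures the accuracy of $s_i$, and

$$
N_i=\big(\delta\|f_i\|_{A^{-1}}^2+\|e_i^y\|_C^2\big)^{1/2},\qquad e_i^x=x-x_i,\quad e_i^y=y-y_i .
$$

Stage 1 is shortened by Pythagoras' theorem.

The error measure $N_i$ is taken from [7], where it is written $|||E_i|||$. The quadratic behind (1.3) occurs as a characteristic polynomial in [8, proof of Corollary 3.1], and its root appears in [7, (2.10)]. What we believe to be new is the direct derivation of (1.3). No result of the cited papers is used in our proofs.

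Section 2 proves (1.3) and applies it to the fixed step $s_i=\hat C^{-1}g_i$. Section 3 proves the main theorem, for which only Theorem 2.1 and Lemma 3.1 are needed. Section 4 treats the conjugate gradient variant.

## 2 A one-step estimate for the nonlinear inexact Uzawa algorithm

We say that Algorithm 1.1 *converges with rate* $\rho<1$ if, for all $i\ge1$,

$$
N_i\le\rho N_{i-1},\qquad \|e_i^x\|_A\le\sqrt{1+\delta}\,\rho^{i-1}N_0,\qquad \|e_i^y\|_C\le\rho^iN_0. \tag{2.1}
$$

These bounds imply those of [7], which have $\sqrt{1+4\delta}+\rho$ in place of $\sqrt{1+\delta}$. They remain true if $\rho$ is increased.

For $0\le t<1-\delta$, let $R(t)$ be the larger root of $\rho^2=t\rho+\delta$. It increases with $t$. Since $t^2+4\delta\le(1+\delta)^2$,

$$
R(t)=\frac{t+\sqrt{t^2+4\delta}}2\le\frac{1+\delta+t}{2}<1. \tag{2.2}
$$

We shall use Ptolemy's inequality

$$
\|a-b\|\,\|z\|\le\|a\|\,\|z-b\|+\|b\|\,\|z-a\|,\qquad a,b,z\in\mathbb R^n. \tag{2.3}
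$$

Its classical proof is by inversion. The inequality is trivial if one of the vectors vanishes. Otherwise put $v^*=v/\|v\|^2$. Expanding the square gives $\|a^*-b^*\|=\|a-b\|/(\|a\|\|b\|)$, so (2.3) is the triangle inequality for $a^*,z^*,b^*$ multiplied by $\|a\|\|b\|\|z\|$.

From now on we write $q_i=C^{-1}g_i$.

**Theorem 2.1** *Assume (1.2). Suppose that for some $t\in[0,1-\delta)$ and all $i$, the vector $r_i=(1+\delta)s_i-(1-\delta)q_i$ satisfies*

$$
\|r_i\|_C\le t\,\|q_i\|_C. \tag{2.4}
$$

*Then Algorithm 1.1 converges with rate $R(t)$.*

*Proof.* Let $K=A^{-1/2}B$. Then $\|Kv\|=\|v\|_C$, and $P=KC^{-1}K^{\mathrm t}$ is the orthogonal projection onto the range of $K$. Fix $i$ and set

$$
a=A^{1/2}\big(A^{-1}f_i-\Psi(f_i)\big),\qquad b=Ke_i^y,\qquad a'=A^{-1/2}f_{i+1},\qquad b'=Ke_{i+1}^y .
$$

By (1.2) and the definition of $N_i$,

$$
\|a\|\le\delta\|f_i\|_{A^{-1}},\qquad N_i^2=\delta\|f_i\|_{A^{-1}}^2+\|b\|^2,\qquad N_{i+1}^2=\delta\|a'\|^2+\|b'\|^2. \tag{2.5}
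$$

Put $w=A^{1/2}e_{i+1}^x$. The relations $f_j=Ae_j^x+Be_j^y$, $\;e_{i+1}^x=e_i^x-\Psi(f_i)$, $\;e_{i+1}^y=e_i^y-s_i$ and $g_i=-K^{\mathrm t}w$ give

$$
a-b=a'-b'=w,\qquad b-b'=Ks_i,\qquad Kq_i=-Pw .
$$

In particular $a'+b$ and $a+b'$ both equal $z:=w+b+b'$. Using (2.5) and factoring the differences of squares, we find

$$
\begin{aligned}
N_{i+1}^2-\delta N_i^2&\le\delta\big(\|a'\|^2-\|b\|^2\big)+\big(\|b'\|^2-\|a\|^2\big)\\
&=\delta\,(w-Ks_i,\,z)-(w+Ks_i,\,z)\\
&=-(Kr_i,\,z)-(1-\delta)(w-Pw,\,z).
\end{aligned}
$$

Since $b$ and $b'$ lie in the range of $K$, we have $(w-Pw,z)=\|w-Pw\|^2\ge0$. Also $\|Kr_i\|\le t\|Pw\|\le t\|w\|$ by (2.4). Hence

$$
N_{i+1}^2-\delta N_i^2\le t\,\|w\|\,\|z\| .
$$

Now (2.3), followed by (2.5) and the Cauchy–Schwarz inequality, yields

$$
\|w\|\,\|z\|\le\|a\|\,\|a'\|+\|b\|\,\|b'\|\le N_iN_{i+1}.
$$

This proves (1.3), and therefore $N_{i+1}\le R(t)N_i$. The other two bounds in (2.1) follow from $\|e_i^y\|_C\le N_i$ and

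$$
\|e_{i+1}^x\|_A=\|a-b\|\le\delta\|f_i\|_{A^{-1}}+\|b\|\le\sqrt{1+\delta}\,N_i. \qquad\square
$$

The matrix $\hat C^{-1}C$ is self-adjoint in the $C$-inner product. So if its eigenvalues lie in $[\lambda_1,\lambda_2]$, then for all real $\xi,\eta$,

$$
\|\xi\,\hat C^{-1}g_i-\eta\,q_i\|_C\le\max_{j=1,2}|\xi\lambda_j-\eta|\;\|q_i\|_C. \tag{2.6}
$$

This gives the rates of [7, Theorems 2.1 and 2.2] at once.

**Theorem 2.2** *Assume (1.2) with $\delta<1/3$, and $(1-\gamma)\hat C\le C\le\hat C$ with $0\le\gamma<1$. Then Algorithm 1.1 with $s_i=\hat C^{-1}g_i$ converges with rate $R(t)$, where $t=\max\{2\delta,\ \gamma(1+\delta)-2\delta\}$. Moreover,*

$$
R(t)\le\begin{cases}\delta+\sqrt{\delta+\delta^2}&\text{if }\gamma\le\frac{4\delta}{1+\delta},\\[2pt]
1-\frac12(1-\gamma)(1+\delta)&\text{otherwise.}\end{cases}
$$

*Proof.* Apply (2.6) with $\xi=1+\delta$, $\eta=1-\delta$ and $[\lambda_1,\lambda_2]=[1-\gamma,1]$. This gives (2.4) with the stated $t$, and $t<1-\delta$. In the first case $t=2\delta$. In the second case use (2.2). $\square$

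*Remark 2.1* The estimate [7, (2.13)] compares $R(t)$ with the rate $\rho_*=(2\delta+\gamma+S)/2$ of [3], where $S=(4\delta^2+4\delta+\gamma^2)^{1/2}$. To recover it, put $T=(t^2+4\delta)^{1/2}$. Then $T\le S\le5/3$ and $T\le4/3$, so $S-T\ge(S^2-T^2)/3$ and

$$
\rho_*-R(t)\ge\tfrac12(2\delta+\gamma-t)+\tfrac16(4\delta^2+\gamma^2-t^2).
$$

If $t=2\delta$, the right side equals $\gamma/2+\gamma^2/6$. If $t>2\delta$, then $\gamma-t=\delta(2-\gamma)\ge\delta$ and $\gamma+t\ge5\delta$, so the right side is at least $\frac32(\delta+\delta^2)$.

## 3 The main theorem: the nonlinear inexact Uzawa algorithm with a steepest descent step

We first recall the algorithm of [7, Sect. 3].

**Algorithm 3.1** *(nonlinear inexact Uzawa–steepest descent).* In Algorithm 1.1 let $d_i=\hat C^{-1}g_i$. Take $s_i=0$ if $g_i=0$, and otherwise

$$
s_i=\tau_id_i,\qquad \tau_i=\frac12\,\frac{(g_i,d_i)}{(\Psi(Bd_i),Bd_i)} .
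$$

As in [7, Remark 3.2], the second inner solve may be carried out differently from the first. It is assumed to satisfy, for all $i$,

$$
\|\Psi(Bd_i)-A^{-1}Bd_i\|_A\le\delta_0\,\|A^{-1}Bd_i\|_A. \tag{3.1}
$$

Let $\lambda_1\le\lambda_2$ be the extreme eigenvalues of $\hat C^{-1}C$, and put

$$
\kappa=\frac{\lambda_2}{\lambda_1},\qquad \beta=\sqrt{1-\frac{4\kappa(1-2\delta_0)}{(1+\kappa)^2(1-\delta_0)^2}} .
$$

**Theorem 3.1** (Hu and Zou [7, Theorem 3.1]) *Let $\hat C$ be any SPD matrix. Assume (1.2) with $\delta<1/3$ and (3.1) with $\delta_0<1/2$. Then Algorithm 3.1 is well defined and converges, in the sense of (2.1), with rate*

$$
\hat\rho=\begin{cases}\delta+\sqrt{\delta+\delta^2}&\text{if }\frac{1+\beta}2\le\frac{4\delta}{1+\delta},\\[2pt]
1-\frac14(1-\beta)(1+\delta)&\text{otherwise.}\end{cases}
$$

The proof uses the following estimate for the undamped step. It is an intermediate step in the proof of [7, Lemma 3.1], and we give a shorter derivation below.

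**Lemma 3.1** *If (3.1) holds with $\delta_0<1/2$, then $s_i$ is well defined and $\|2s_i-q_i\|_C\le\beta\|q_i\|_C$.*

*Proof of Theorem 3.1.* We have

$$
r_i=\frac{1+\delta}2\,(2s_i-q_i)-\frac{1-3\delta}2\,q_i .
$$

By Lemma 3.1 and the triangle inequality, (2.4) holds with

$$
t=\frac{1+\delta}{2}\,\beta+\frac{1-3\delta}{2}=(1+\delta)\frac{1+\beta}2-2\delta ,
$$

and $t<1-\delta$ because $\beta<1$. Theorem 2.1 gives the rate $R(t)$. In the first case $t\le2\delta<1-\delta$, so $R(t)\le R(2\delta)=\hat\rho<1$. In the second case (2.2) gives $R(t)\le(1+\delta+t)/2=\hat\rho<1$. $\square$

*Proof of Lemma 3.1.* We may assume $g_i\ne0$. The vector $p=(g_i,d_i)\,d_i/\|d_i\|_C^2$ is the $C$-orthogonal projection of $q_i$ onto the line spanned by $d_i$. As in the textbook analysis of steepest descent, we compare it with $2d_i/(\lambda_1+\lambda_2)$. By (2.6),

$$
\|p-q_i\|_C\le\alpha\|q_i\|_C,\qquad \alpha=\frac{\kappa-1}{\kappa+1}.
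$$

If $|\theta-1|\le\mu\le1$, two uses of Pythagoras' theorem now give

$$
\begin{aligned}
\|\theta p-q_i\|_C^2&\le\|p-q_i\|_C^2+\mu^2\|p\|_C^2\\
&=(1-\mu^2)\|p-q_i\|_C^2+\mu^2\|q_i\|_C^2\\
&\le\big[1-(1-\mu^2)(1-\alpha^2)\big]\|q_i\|_C^2 .
\end{aligned} \tag{3.2}
$$

By (3.1) and the Cauchy–Schwarz inequality,

$$
\big|(\Psi(Bd_i),Bd_i)-\|d_i\|_C^2\big|\le\delta_0\|d_i\|_C^2 .
$$

So the denominator of $\tau_i$ is positive, and

$$
2s_i=\theta p\qquad\text{with}\qquad \frac1{1+\delta_0}\le\theta\le\frac1{1-\delta_0}. \tag{3.3}
$$

Thus (3.2) applies with $\mu=\delta_0/(1-\delta_0)<1$. Since $1-\mu^2=(1-2\delta_0)/(1-\delta_0)^2$ and $1-\alpha^2=4\kappa/(1+\kappa)^2$, the bracket in (3.2) equals $\beta^2$. $\square$

This completes the proof of the main theorem. The argument also shows that one inner tolerance can be traded against the other.

**Proposition 3.1** *Assume (1.2) and (3.1) with $\delta,\delta_0\in[0,1)$. If*

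$$
1+\delta<4(1-\delta)(1-\delta_0), \tag{3.4}
$$

*then Algorithm 3.1 converges with a rate depending only on $\delta$, $\delta_0$ and $\kappa$. If (3.4) fails and the two inner solvers may be chosen separately, then the algorithm need not converge.*

*Proof.* The derivation of (3.3) needs only $\delta_0<1$. It gives $r_i=(1-\delta)(\sigma p-q_i)$ with $\sigma=\theta(1+\delta)/(2-2\delta)$. By (3.3) and (3.4), $\sigma$ lies in a closed subinterval of $(0,2)$ that depends only on $\delta$ and $\delta_0$. Hence (3.2), with $\sigma$ in place of $\theta$ and a fixed $\mu<1$, yields (2.4) with a fixed $t<1-\delta$.

For the second claim take $n=m=1$, $A=B=\hat C=1$ and $f=g=0$. Let the two inner solves return $(1+\delta)f_i$ and $(1-\delta_0)d_i$. With $\tau=1/(2-2\delta_0)$, the iteration is

$$
x_{i+1}=-\delta x_i-(1+\delta)y_i,\qquad y_{i+1}=y_i+\tau x_{i+1}.
$$

Its characteristic polynomial $\lambda^2-(1-\delta-\tau(1+\delta))\lambda-\delta$ takes the value $2(1-\delta)-\tau(1+\delta)$ at $\lambda=-1$. This value is nonpositive when (3.4) fails, so there is an eigenvalue $\lambda\le-1$. $\square$

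Condition (3.4) holds throughout the range of Theorem 3.1, and also, for example, when $\delta=\delta_0=0.4$.

## 4 The nonlinear inexact Uzawa algorithm with a conjugate gradient step

The second algorithm of [7] computes a vector $\Phi_k(g_i)$ by $k$ preconditioned conjugate gradient steps for the Schur complement system, with $\Psi$ in place of $A^{-1}$.

**Algorithm 4.1** *(nonlinear inexact Uzawa–PCG).* In Algorithm 1.1 take $s_i=\frac{1-\delta}2\,\Phi_k(g_i)$.

The only property of $\Phi_k$ that we use is the hypothesis [7, (4.2)]: for some $\beta_k\in[0,1)$ and all $i$,

$$
\|\Phi_k(g_i)-H_i^{-1}g_i\|_{H_i}\le\beta_k\|H_i^{-1}g_i\|_{H_i}. \tag{4.1}
$$

In [7], $H_i=B^{\mathrm t}Q_i^{-1}B$ for an SPD matrix $Q_i$ with $\|I-A^{1/2}Q_i^{-1}A^{1/2}\|\le\delta$. Such an $H_i$ satisfies

$$
(1-\delta)C\le H_i\le(1+\delta)C, \tag{4.2}
$$

so the following statement contains [7, Theorem 4.1].

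**Theorem 4.1** *Assume (1.2) with $\delta<1/3$. Assume (4.1) with $\beta_k<1$ for SPD matrices $H_i$ satisfying (4.2). Then Algorithm 4.1 converges with rate*

$$
\hat\rho_k=\begin{cases}\delta+\sqrt{\delta+\delta^2}&\text{if }\beta_k\le\frac{5\delta-1}{1-\delta},\\[2pt]
1-\frac14(1-\beta_k)(1-\delta)&\text{otherwise.}\end{cases}
$$

*Proof.* We verify (2.4) with $t=\max\{2\delta,\ \frac12(1-\delta)(1+\beta_k)\}$, which lies in $(0,1-\delta)$. Write $|\cdot|$ for $\|\cdot\|_{C^{-1}}$. For any $h\in\mathbb R^m$, (4.1) and then (4.2) give

$$
\begin{aligned}
4(\Phi_k(g_i),h)&\le4(H_i^{-1}g_i,h)+2\beta_k\big(\|g_i\|_{H_i^{-1}}^2+\|h\|_{H_i^{-1}}^2\big)\\
&=(1+\beta_k)\|g_i+h\|_{H_i^{-1}}^2-(1-\beta_k)\|g_i-h\|_{H_i^{-1}}^2\\
&\le\frac2{1-\delta}\,|g_i+h|^2-\frac{1-\beta_k}{1+\delta}\,|g_i-h|^2 .
\end{aligned}
$$

Multiply by $(1-\delta^2)/2$, and subtract $1-\delta$ times the identity $4(q_i,h)=|g_i+h|^2-|g_i-h|^2$. The result is

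$$
4(r_i,h)\le2\delta\,|g_i+h|^2+\tfrac12(1-\delta)(1+\beta_k)\,|g_i-h|^2\le2t\big(|g_i|^2+|h|^2\big).
$$

Choosing $h=Cr_i/t$ gives $\|r_i\|_C\le t|g_i|=t\|q_i\|_C$. Theorem 2.1 now yields the rate $R(t)$. In the first case $t=2\delta$ and $R(t)=\hat\rho_k$. In the second case (2.2) gives $R(t)\le(1+\delta+t)/2=\hat\rho_k$. $\square$
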